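\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{open}{Open problem}

\newenvironment{pf}[1][Proof]{\begin{trivlist}
\item[\hskip\labelsep{\bfseries #1.}]}{\hfill$\square$\end{trivlist}}

\def\tJ{\mathrm{tJ}}
\def\opt{\mathrm{OPT}}
\def\E{\mathbf{E}}

\title{Total Jensen seeding: A two-point inequality and a short proof of the $k$-means++ bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Nielsen and Nock showed that $k$-means++ seeding has expected approximation factor at most $2U^2(1+V)(2+\log k)$ for a total Jensen divergence, or any other divergence, that obeys the triangle inequality up to a factor $U$ and is symmetric up to a factor $V$.
We give a short self-contained proof.
Earlier proofs estimate the expected cost of a cluster twice, for a uniform seed and for a weighted seed.
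We replace both estimates by one deterministic {\em two-point inequality}.
A single computation with the classical potential then covers all $k$ draws, the first one included.
The same proof lowers the factor $2U^2$ to $U(1+U)$.
\end{abstract}

\section{Introduction: Seeding with a divergence in place of a distance}

A {\em divergence} assigns to each ordered pair of points a number $D(p:q)\geq 0$ that vanishes exactly when $p=q$.
It may be asymmetric, it may violate the triangle inequality, and its centroids may have no closed form.
The last difficulty can be avoided in clustering by drawing the centers from the data.
We recall the divergences that motivate this approach, then the algorithm and its known analyses.

\subsection{Total Jensen divergences}

Given a strictly convex differentiable generator $F$ and $0<\alpha<1$, the skew Jensen divergence is
\[
J_\alpha(p:q)=\frac{\alpha F(p)+(1-\alpha)F(q)-F(\alpha p+(1-\alpha)q)}{\alpha(1-\alpha)}.
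\]
Its numerator is the vertical gap between a chord and the graph of $F$.
Nielsen and Nock~\cite{NN} measured this gap perpendicularly to the chord and obtained the {\em total Jensen divergence}. For $p\neq q$, it is
\[
\tJ_\alpha(p:q)=\rho_J(p,q)\,J_\alpha(p:q),\qquad
\rho_J(p,q)=\left(1+\frac{(F(p)-F(q))^2}{\|p-q\|^2}\right)^{-1/2}.
\]
Their clustering theorem does not depend on this formula.
It concerns any divergence $D$ for which there are constants $U$ and $V$ such that, for all data points $x,y,z$,
\begin{align}
D(x:z)&\leq U\,\bigl(D(x:y)+D(y:z)\bigr),\label{ti}\\
D(x:z)&\leq V\,D(z:x).\label{si}
\end{align}
We work in the same generality.

\subsection{Seeding: The algorithm and its earlier analyses}

Let $S$ be a finite set and $1\leq k\leq |S|$.
The {\em cost} of a nonempty set $C$ of centers is $\sum_{x\in S}\min_{c\in C}D(x:c)$, and $\opt$ is the least cost of a set of $k$ points of $S$.
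The {\em seeding} of Arthur and Vassilvitskii~\cite{AV} draws $k$ centers in turn.
The first is uniform in $S$.
Afterwards, if $C$ is the set drawn so far, $x$ is drawn with probability proportional to $\min_{c\in C}D(x:c)$.
Theorem~3 of~\cite{NN} bounds the expected cost of the result by $2U^2(1+V)(2+\log k)\,\opt$. We take logarithms to be natural.

The analysis in~\cite{AV} has three parts: a bound for a cluster served by a uniform seed, a bound for a cluster served by a weighted seed, and an induction on two parameters.
The second part is reduced to the first by averaging a triangle inequality over a third point of the cluster.
This scheme was carried over to Bregman divergences in~\cite{NLK}, and to conditions (\ref{ti}) and (\ref{si}) in~\cite{NN}, where the induction is cited from~\cite{AV,NLK}.

The simplest earlier proof that we know is Dasgupta's~\cite{Das}, summarized in~\cite[Section~2.1]{GORT}.
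It keeps both cluster bounds, uses them to control the clusters that have received a seed, and controls the other clusters with a potential.
Makarychev, Reddy and Shan~\cite{MRS}, Kaplan and Naori~\cite{KN} and Reddy~\cite{Red} add further arguments to obtain better constants for distances and their powers.

Our simplification lies in the geometric part.
One inequality about two points takes the place of both cluster bounds.
There is no averaging over a third point and no separate lemma for the first seed.
Nor do we condition on the cluster that is hit, or on the time at which it is first hit.
The mechanism that produces the logarithm is not new: it is that of~\cite{AV,Das}, which we prove in full in one computation.

\subsection{Outline of the paper}

Section~\ref{sec:two} derives the two-point inequality.
Section~\ref{sec:all} defines the potential, deduces the theorem, and gives values of $U$ and $V$ for total Jensen divergences.
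Section~\ref{sec:concl} concludes.
The computation with the potential is in the Appendix.

\section{One cluster: A two-point inequality\label{sec:two}}

\subsection{Weights}

Assume $|S|\geq 2$, since otherwise all costs are zero.
Taking $y=z\neq x$ in (\ref{ti}) shows that $U\geq 1$.

For a set $C\subseteq S$ of seeds, the {\em weight} of a point is $d(x)=\min_{c\in C}D(x:c)$.
For $C=\emptyset$, let $d$ be the constant $\max_{p,q\in S}D(p:q)$.
With this convention every draw, including the first, selects $x$ with probability proportional to $d(x)$, and changes the weight of each point $y$ to
\[
d_x(y)=\min\{d(y),\,D(y:x)\}.
\]
The weights satisfy
\begin{equation}\label{lip}
d(y)\leq U\,\bigl(D(y:x)+d(x)\bigr).
\end{equation}
For $C\neq\emptyset$ this follows from (\ref{ti}) applied to $y$, $x$ and the seed that attains $d(x)$.
For $C=\emptyset$ it follows from $U\geq 1$.

Fix $k$ optimal centers, and partition $S$ into $k$ {\em clusters} by assigning each point to a closest one.
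Write $o(x)=D(x:c)$, where $c$ is the center of the cluster of $x$.
A function evaluated on a set stands for its sum over that set.
Thus $o(S)=\opt$, and $d(S)$ is the cost of $C$ when $C\neq\emptyset$.

\subsection{Exchanging the seed and the point it serves}

Let $x$ and $y$ lie in the same cluster, named so that $d(x)\leq d(y)$, and put $\sigma=D(x:y)+D(y:x)$.
Passing through the center of the cluster, (\ref{ti}) and (\ref{si}) give $D(x:y)\leq U(o(x)+V o(y))$, and likewise with $x$ and $y$ exchanged. Hence
\[
\sigma\leq U(1+V)\,\bigl(o(x)+o(y)\bigr).
\]
Now let each of the two points act as the seed for the other. Using (\ref{lip}) in the second line,
\begin{align*}
d(x)\,d_x(y)&\leq d(x)\,D(y:x)\leq d(x)\,\sigma,\\
d(y)\,d_y(x)&\leq U\bigl(D(y:x)+d(x)\bigr)\min\{d(x),\,D(x:y)\}\leq U\,d(x)\,\sigma.
\end{align*}
Add these two lines, insert the bound on $\sigma$, and use $d(x)\,o(x)\leq d(y)\,o(x)$.
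This proves inequality (\ref{two}) below, which is symmetric in $x$ and $y$.
Summing it over all $(x,y)\in A\times A$ and dividing by two gives (\ref{sum}).

\begin{lemma}\label{lem:two}
Let $\beta=U(1+U)(1+V)$.
For every set of seeds, empty or not, and all points $x,y$ of the same cluster,
\begin{equation}\label{two}
d(x)\,d_x(y)+d(y)\,d_y(x)\leq\beta\,\bigl(d(x)\,o(y)+d(y)\,o(x)\bigr).
\end{equation}
Consequently, every cluster $A$ satisfies
\begin{equation}\label{sum}
\sum_{x\in A}d(x)\,\bigl(d_x(A)-\beta\,o(A)\bigr)\leq 0.
\end{equation}
\end{lemma}

\begin{remark}
The idea of pairing $(x,y)$ with $(y,x)$ comes from~\cite[Section~4]{MRS}.
For the squared Euclidean distance, the left side of (\ref{two}) is bounded there by $5\min\{d(x),d(y)\}\|x-y\|^2$ in three cases.
The sum over pairs is then handled by an extreme-point argument on the weights and by the centroid identity.
In (\ref{two}) the weight of each point multiplies the optimal cost of the {\em other} point, so the sum factors and nothing is left to optimize.
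This shortcut does not recover the sharp Euclidean constant $5$.
\end{remark}

\section{All clusters: The logarithmic guarantee\label{sec:all}}

\subsection{The theorem and its potential}

Write $H_t=1+\frac12+\dots+\frac1t$, with $H_0=0$.

\begin{theorem}\label{th:main}
Let $D$ be a divergence, for instance $\tJ_\alpha$, that satisfies (\ref{ti}) and (\ref{si}) on $S$.
The expected cost of the $k$ centers drawn by seeding is at most
\[
U(1+U)(1+V)(1+H_k)\,\opt\;\leq\;2U^2(1+V)(2+\log k)\,\opt.
\]
\end{theorem}

Consider a set $C$ of at most $k$ seeds, and let $t=k-|C|$ be the number of draws left.
Call a cluster {\em covered} if it contains a seed, and let $u$ be the number of uncovered clusters.
Each seed covers one cluster, so $u\geq t$.
Let $m$ be the mean of $d(A)$ over the uncovered clusters, with $m=0$ if there are none. Define
\begin{equation}\label{pot}
b=\sum_{A\text{ covered}}d(A)+\sum_{A\text{ uncovered}}\beta\,o(A),
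\qquad
\Psi(C)=(1+H_t)\,b+(u-t)\,m.
\end{equation}

\begin{lemma}\label{lem:pot}
If $|C|<k$ and $x$ is drawn with probability $d(x)/d(S)$, then $\E[\Psi(C\cup\{x\})]\leq\Psi(C)$.
\end{lemma}

We verify this in the Appendix.

\begin{pf}[Proof of Theorem~\ref{th:main}]
Before the first draw $u=t=k$, so $\Psi=(1+H_k)\,\beta\,\opt$.
After the last draw $t=0$, so $\Psi=b+um\geq d(S)$, which is the final cost.
By Lemma~\ref{lem:pot}, no draw increases the expectation of $\Psi$. This gives the first bound.
The second follows from $U\geq1$ and $H_k\leq1+\log k$.
\end{pf}

\begin{remark}
Up to the value of $\beta$, the quantity $\Psi$ is the bound in the inductive lemma of~\cite[Lemma~3.3]{AV}.
Its last term is the potential of~\cite{Das}, and a close variant of $b$ appears as a supermartingale in~\cite{MRS}.
\end{remark}

\begin{remark}
The proof uses neither the optimality of the $k$ reference centers nor the fact that they belong to $S$.
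So $\opt$ may be replaced by the cost of any $k$ centers, provided that (\ref{ti}) and (\ref{si}) hold on $S$ together with those centers.
\end{remark}

\subsection{Total Jensen divergences: Values of $U$ and $V$}

Theorem~\ref{th:main} takes $U$ and $V$ as given.
For applications, the next lemma supplies explicit values, under assumptions of the kind made in~\cite{NN}.
It plays no part in the proof of the theorem.

\begin{lemma}\label{lem:uv}
Let $0<\alpha<1$.
Suppose that, on the convex hull of $S$, the generator $F$ is twice differentiable, all eigenvalues of its Hessian lie in a fixed interval $[\lambda,\kappa\lambda]$ with $\lambda>0$, and $(F(p)-F(q))^2\leq K\|p-q\|^2$.
Then $\tJ_\alpha$ satisfies (\ref{ti}) and (\ref{si}) there with $U=2\kappa\sqrt{1+K}$ and $V=\kappa$.
\end{lemma}

This is also proved in the Appendix.

\section{Conclusion\label{sec:concl}}

The geometry needed for the seeding guarantee of~\cite{NN} is contained in the two-point inequality (\ref{two}).
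The rest of the proof uses only that weights never increase and that a sum of squares is nonnegative.

Longer analyses give better constants in special cases.
For a metric ($U=V=1$) our factor is $4(1+H_k)$, while the exact ratio is $2(1+H_{k-1})$~\cite{KN}.
The latter is also the exact ratio for the squared Euclidean distance when $k\geq19$~\cite{Red}.
We do not know the corresponding answer for divergences.

\begin{open}
For given $U$ and $V$, what is the smallest constant that can replace $U(1+U)(1+V)$ in Theorem~\ref{th:main}?
\end{open}

\appendices

\section{Proof: A draw does not increase the expected potential}

\begin{pf}[Proof of Lemma~\ref{lem:pot}]
Here $u\geq t\geq1$, and $d(S)>0$ because some point is not yet a seed.
Put $h=1+H_{t-1}$, so that $\Psi(C)=hb+b/t+(u-t)m$.
Put $\theta=(u-t)/(u-1)$, with $\theta=0$ if $u=1$; in either case $\theta(u-1)=u-t$.
Adding $x$ lowers $t$ by one and increases no weight.
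\begin{itemize}
\item If $x$ lies in a covered cluster, then $u-t$ grows by one, while $b$ and $m$ do not increase.
\item If $x$ lies in an uncovered cluster $A$, then the term $\beta\,o(A)$ of $b$ becomes $d_x(A)$, and $u-t$ is unchanged.
The other $u-1$ uncovered clusters have total weight at most $um-d(A)$.
So the last term of $\Psi$ becomes at most $\theta\,(um-d(A))=(u-t)m+\theta\,(m-d(A))$.
\end{itemize}
Therefore
\[
\Psi(C\cup\{x\})-\Psi(C)+\frac bt\;\leq\;
\begin{cases}
m & \text{in the first case,}\\
h\,\bigl(d_x(A)-\beta\,o(A)\bigr)+\theta\,\bigl(m-d(A)\bigr) & \text{in the second.}
\end{cases}
\]
Multiply by $d(x)$ and sum over $x\in S$.
The covered clusters have total weight at most $b$, so they contribute at most $bm$.
The terms in $h$ contribute at most zero, by (\ref{sum}).
Since $m$ is the mean of $d(A)$ over the uncovered clusters, the terms in $\theta$ contribute
\[
\theta\sum_{A\text{ uncovered}}d(A)\,\bigl(m-d(A)\bigr)
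=-\theta\sum_{A\text{ uncovered}}\bigl(m-d(A)\bigr)^2\leq0.
\]
Dividing by $d(S)$ and using $d(S)\geq um\geq tm$, we obtain
\[
\E[\Psi(C\cup\{x\})]-\Psi(C)+\frac bt\;\leq\;\frac{bm}{d(S)}\;\leq\;\frac bt,
\]
which is the claim.
\end{pf}

\section{Proof: The constants for total Jensen divergences}

\begin{pf}[Proof of Lemma~\ref{lem:uv}]
The quantity $J_\alpha(p:q)$ is linear in the generator, is nonnegative for a convex generator, and equals $\frac12\|p-q\|^2$ for the generator $\frac12\|\cdot\|^2$.
Both $F-\frac\lambda2\|\cdot\|^2$ and $\frac{\kappa\lambda}2\|\cdot\|^2-F$ are convex on the hull of $S$, so
\[
\frac\lambda2\,\|p-q\|^2\leq J_\alpha(p:q)\leq\frac{\kappa\lambda}2\,\|p-q\|^2.
\]
As $\rho_J$ is symmetric, (\ref{si}) holds with $V=\kappa$.
As $(1+K)^{-1/2}\leq\rho_J\leq1$,
\begin{align*}
\tJ_\alpha(x:z)\leq\frac{\kappa\lambda}2\|x-z\|^2
&\leq\kappa\lambda\bigl(\|x-y\|^2+\|y-z\|^2\bigr)\\
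&\leq2\kappa\sqrt{1+K}\,\bigl(\tJ_\alpha(x:y)+\tJ_\alpha(y:z)\bigr),
\end{align*}
which is (\ref{ti}).
\end{pf}

\end{document}
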